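# Near-Tight Regret Bounds for Convex Steady-State Optimization under a Measured $d$-Dimensional Inflow

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study how far the dynamic regret bound of stochastic sequential feedback optimization (S2FO) can be improved. The plant is smooth and contractive with bounded steady states, and the expected steady-state costs are convex. A measured operating condition in $\mathbb R^d$, sampled independently over time, travels an expected distance at most $V$ in $T$ steps, where $5d\le V\le T$. Controllers may linearize the model once per step at a point of their choice. When the number of inputs is unrestricted, the minimax regret is $T^{1-\gamma_d}V^{\gamma_d}$ up to a factor $O(\log^3T)$, where

$$\gamma_d=\frac{2}{3-2^{1-d}}=1,\ \tfrac45,\ \tfrac8{11},\ \ldots\ \downarrow\ \tfrac23 .$$

No bound on the motion of the optimizer is needed. We also find the rate when the operating condition stays in a cube. Both results rest on a sharp count of the essentially different tangent planes that a convex function can have along a curve. In the worst case, S2FO with a constant step size cannot beat the exponent $1/2$, whereas a momentum variant attains $2/3$ from the same measurements. For fixed $d$, the best exponent for controllers that linearize only along the plant trajectory remains open.

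**Index Terms—** Steady-state optimization, feedback optimization, dynamic regret, lower bounds, convex approximation.

## I. Introduction

In steady-state optimization, a controller adjusts the inputs of a stable plant so that the resulting equilibrium has low cost [2]. The best input depends on an external operating condition. When that condition moves, the controller must redo part of its work, and its performance depends on how quickly new work arrives.

Wind farms illustrate a common imbalance. A farm has many inputs and a large flow model, but its inflow is summarized by a few measured numbers, such as speed and direction. The costs that the controller meets therefore belong to one low-dimensional family.

Huang and Grammatico [1] formalized this setting and proposed S2FO, which linearizes the plant once per step. For convex expected costs and a tuned step size, they obtain the expected dynamic regret bound

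$$O\big(\sqrt{T(1+\Delta_T)}+V_T\big),\tag{1}$$

where $\Delta_T$ is the path length of the optimizer and $V_T$ is the expected path length of the operating condition [1, Theorem III.4 and Remark 2]. The bound makes no use of the dimension $d$ of that condition. It can also be vacuous under an almost constant inflow, because $\Delta_T$ can be of order $T$ while $V_T\le1$.

Online optimization offers bounds without $\Delta_T$. With a budget $V$ on the variation of the costs, the optimal regret under noisy feedback is of order $T^{2/3}V^{1/3}$ [3], and $\sqrt{TV}$ is attainable for smooth costs with exact feedback [4]. Acceleration has recently been analyzed for time-varying convex problems [6]. These works treat general sequences of costs and do not quantify what a measured, finite-dimensional source of variation is worth.

This paper answers that question for the model of [1]. The contributions are the following.

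- We show that a Lipschitz convex function on $\mathbb R^d$ has $O(\epsilon^{-(1-2^{-d})})$ mutually $\epsilon$-separated tangent planes along a curve of unit length, and that this order is attained.
- For a sufficiently large fixed smoothness bound and $5d\le V\le T$, we prove that every controller with one linearization per step has worst-case regret $\Omega(T^{1-\gamma_d}V^{\gamma_d})$. The hard plants have polynomially many inputs in $T$. We match this bound up to $O(\log^3T)$ with a controller that linearizes off the trajectory, and we do the same for operating conditions in a cube.
- We show that a momentum variant of S2FO, tuned with $V$, has regret $O(T^{1/3}(V\log T)^{2/3})$ in every dimension. Hence $2/3$ is the best exponent that a bound valid for all $d$ can have.

## II. Problem Formulation and Algorithms

As in the analysis of [1], the output is the state:

$$x_{t+1}=f(x_t,u_t,\theta_t),\qquad y_t=x_t .$$

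Here $x_t\in\mathbb R^n$, the input lies in a compact convex set $\mathcal U\subset\mathbb R^p$, and $\theta_t\in\Theta$, where $\Theta=\mathbb R^d$ or $\Theta=[0,1]^d$.

### A. Steady-State Costs and Regret

Let $h(u,\theta)$ be the fixed point of $f(\cdot,u,\theta)$, and let $P_t$ be the law of $\theta_t$. For a cost $J$, define

$$\tilde J(u,\theta)=J(u,h(u,\theta)),\qquad F_t(u)=\mathbb E\,\tilde J(u,\theta_t),$$

$$\mathrm{reg}(T)=\sum_{t=1}^T\big(F_t(u_t)-\min_{\mathcal U}F_t\big),\qquad V_T=\sum_{t<T}\mathbb E\|\theta_{t+1}-\theta_t\| .$$

Fix $\rho\in(0,1)$ and $L\ge1$. The maps $f$ and $J$ are continuously differentiable near their domains.

**Assumption 1.** We have $\|\nabla_xf\|\le\rho$, and the full Jacobian $\nabla f$ is bounded by $L$ and $L$-Lipschitz. Moreover, $\|u\|$, $\|x_1\|$ and $\|f(0,u,\theta)\|$ are at most $L$ for all $u\in\mathcal U$ and $\theta\in\Theta$.

**Assumption 2.** The gradient $\nabla J$ is bounded by $L$ and $L$-Lipschitz, and $J(\cdot,y)$ is $1$-strongly convex.

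**Assumption 3.** The $\theta_t$ are independent of one another and of the controller's randomness. Each $F_t$ is convex, and $V_T\le V$.

These are the hypotheses behind (1), with uniform constants. The only addition is the bound on $f(0,u,\theta)$, which is automatic for compact $\Theta$. Strong convexity of $J(\cdot,y)$ does not make $F_t$ strongly convex. Indeed, any smooth function $\tilde J$ is realized by the scalar plant and cost

$$f(x,u,\theta)=\rho x+(1-\rho)\big(\tilde J(u,\theta)-\tfrac12\|u\|^2\big),\qquad J(u,y)=\tfrac12\|u\|^2+y .\tag{2}$$

### B. Admissible Controllers

An *admissible controller* knows $T,\mathcal U,J,\rho,L$ and $x_1$, and may be randomized. At step $t$ it applies $u_t$ and measures $\theta_t$ and $x_{t+1}$. It then obtains one *linearization*, namely $(f,\nabla f)$ at a point of its choice in $\mathbb R^n\times\mathcal U\times\Theta$. It has no other access to $f$, and its memory and remaining computation are unrestricted.

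The controller is *on-trajectory* if it always chooses the point $(x_t,u_t,\theta_t)$. Define

$$G(x,u,\theta)=\big(\nabla_uJ(u,x),0\big)+\big[(I-\nabla_xf)^{-1}\nabla_{(u,\theta)}f\big]^\top\nabla_yJ(u,x),$$

and let $G_u$ be its $u$-component. S2FO is the on-trajectory controller $u_{t+1}=\Pi_{\mathcal U}(u_t-\alpha G_u(x_t,u_t,\theta_t))$.

### C. Two Algorithms

Let $K$ and $m=O(\log T)$ be as in Lemma 1 below. Both algorithms use the following *momentum step*. Given $w,z\in\mathcal U$ and $\beta\in(0,1]$, set

$$\bar u=(1-\beta)w+\beta z,\qquad z^+=\Pi_{\mathcal U}\Big(z-\frac{g}{\beta K}\Big),\qquad w^+=(1-\beta)w+\beta z^+,\tag{3}$$

where $g$ is a gradient estimate at $\bar u$.

**Algorithm 1 (library controller).** Let $\bar\jmath=\lfloor\log_4T\rfloor$. Levels $j=0,\ldots,\bar\jmath$ receive the linearizations in cyclic order. Level $j$ sets $N_j=2^j$ and divides time into windows of length $W_j=(\bar\jmath+1)m(N_j+1)$. In each window after the first, it runs one *job*:

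1. Draw a time $s$ uniformly from the preceding window.
2. Starting from any $w=z\in\mathcal U$, perform $N_j$ steps (3) on $\tilde J(\cdot,\theta_s)$ with $\beta=2/(i+2)$, $i=0,\ldots,N_j-1$. Evaluate each gradient to accuracy $1/T$. Let $\hat u$ be the final $w$.
3. Compute $\hat J$ and $\hat g$ within $1/T$ of $\tilde J(\hat u,\theta_s)$ and $\nabla_\theta\tilde J(\hat u,\theta_s)$.
4. At the end of the window, add $(\hat u,q)$ to a library shared by all levels, where
$$q(\theta)=\hat J+2/T+\langle\hat g,\theta-\theta_s\rangle+K\|\theta-\theta_s\|^2 .$$

The input $u_{t+1}$ is the stored input with the smallest $q(\theta_t)$. While the library is empty, any input is used.

**Algorithm 2 (S2FO with momentum).** Fix $\beta$ and start from any $w=z\in\mathcal U$. Hold the input $\bar u$ of (3) for $m$ steps. At the last of these steps, take $g=G_u(x_t,\bar u,\theta_t)$ and complete the update (3). Repeat.

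### D. Comparison with Closely Related Work

*Dynamic regret.* The bounds in [1] and [5] involve the path length of the comparator. Those in [3] and [4] do not, and have exponents $1/3$ and $1/2$ in $V$. Kamijima, Marumo and Takeda [6] use acceleration to bound the per-round gap of gradually varying convex problems without a plant. Algorithm 2 applies the same general idea in closed loop. Our main results concern the exponents $\gamma_d>2/3$.

*Parametric optimization.* For a scalar parameter entering concavely, Giesen et al. [7] show that $O(\epsilon^{-1/2})$ solutions approximate the whole solution path. Faster methods exist for strongly convex problems with smooth solution paths [8]. Over a full $d$-dimensional region, the classical count is $\epsilon^{-d/2}$ [9]; see [10] for envelopes of paraboloids like those stored in Algorithm 1. Along a unit curve, Lipschitz continuity gives $\epsilon^{-1}$. Theorem 1 improves on both counts for every $d\ge2$, and we know of no earlier occurrence of its exponent in this problem.

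*Techniques.* Counting disjoint local ellipsoids by volume is familiar in polytope approximation [11]. We combine it with the log-Laplace transform, as used by Bubeck and Eldan [12], and with Minty's map [18]. Each block of our hard instance adapts the Nemirovski–Yudin maximum function [14], with smoothing [15] and random hidden directions [16]. Lemma 2 is a standard estimate for acceleration with inexact gradients; compare [17].

## III. Main Results

Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $d,\rho,L$. Put $D=2L$. For $0\le k<d$, let

$$\sigma_k=2+(d-k-2)2^{-k},\qquad \gamma_{d,k}=\frac{2}{1+\sigma_k}.$$

Then $\sigma_k\ge\sigma_{d-1}\ge1$ and $\gamma_{d,d-1}=\gamma_d$. Define

$$R_\Theta(T,V)=\begin{cases}T\,(V/T)^{\gamma_d},&\Theta=\mathbb R^d,\\[3pt] V+\displaystyle\min_{0\le k<d}T\big(V^{1-2^{-k}}/T\big)^{\gamma_{d,k}},&\Theta=[0,1]^d.\end{cases}\tag{4}$$

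All proofs are in the Appendix.

### A. Preliminary Results

**Lemma 1.** *Under Assumptions 1–3, there is $K\ge1$, depending only on $\rho$ and $L$, with the following properties.*

1. *The map $G$ is bounded by $K$, and $\nabla\tilde J(u,\theta)=G(h(u,\theta),u,\theta)$. The maps $J,h,G,\nabla\tilde J$ are $K$-Lipschitz.*
2. *Let $m$ be the least positive integer with $2KL\rho^{m-1}/(1-\rho)\le1/T$. Then $m$ linearizations give $\tilde J$ and $\nabla\tilde J$ at any one point to accuracy $1/T$.*
3. *Let $\xi_t=\int\|\theta_t-\theta\|\,P_t(d\theta)$. The functions $\tilde J(\cdot,\theta_t)$ and $F_t$ differ by at most $K\xi_t$, and so do their gradients. Moreover, $\sum_{t<T}\mathbb E\xi_t\le2V$.*

The last item lets us optimize realized costs even though only the expected costs are convex.

**Lemma 2.** *Let $F$ be convex on $\mathcal U$ with a $K$-Lipschitz gradient. If $\|g-\nabla F(\bar u)\|\le\zeta$ in (3), then for every $u\in\mathcal U$,*

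$$F(w^+)\le(1-\beta)F(w)+\beta F(u)+\tfrac{K\beta^2}{2}\big(\|z-u\|^2-\|z^+-u\|^2\big)+\beta D\zeta .\tag{5}$$

*After $N$ such steps with $\beta=2/(i+2)$, $i=0,\ldots,N-1$, the optimality gap is at most $2KD^2/N^2+2D\zeta$.*

### B. Tangent Planes along a Curve

Consider points $\vartheta_1,\ldots,\vartheta_M\in\mathbb R^d$ and affine functions $A_i$ with slopes $z_i$. Call this family *separated* if, for all $i\ne j$,

$$\|z_i\|\le1,\qquad A_i(\vartheta_i)\ge A_j(\vartheta_i)-1,\qquad\langle\vartheta_i-\vartheta_j,z_i-z_j\rangle\ge1 .\tag{6}$$

The second condition says that $A_i$ is approximately tangent to $\max_jA_j$ at $\vartheta_i$. The third says that the planes are essentially different. For $1\le Y\le X$, put

$$\mathcal M(X,Y)=\min_{0\le k<d}X^{1-2^{-k}}\,Y^{(d-k)2^{-k-1}} .$$

**Theorem 1.**

*(i) If the points of a separated family lie on a curve of length at most $X$ and in a ball of radius $Y$, then $M\le C_d\,\mathcal M(X,Y)$, where $C_d$ depends only on $d$.*

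*(ii) Let $N\ge1$ be an integer and $X\ge N^2$. There are $M\ge2^{-d}\mathcal M(X,N^2)$ points $\vartheta_i\in[0,N^2]^d$ on a path of length at most $dX$, and affine functions $A_i$ with slopes in $[0,2]^d$, such that*

$$|A_i(0)|\le dN^2,\qquad A_i(\vartheta_i)\ge0,\qquad A_i(\vartheta_i)\ge A_j(\vartheta_i)+1\quad(j\ne i).$$

After a dilation by $2\sqrt d$, the family in (ii) is separated, so the order in (i) is sharp. Taking $X=Y=1/\epsilon$ gives the count $\epsilon^{-(1-2^{-d})}$ for accuracy $\epsilon$ along a unit curve. More generally,

$$\mathcal M(VN^2,N^2)=\min_{0\le k<d}V^{1-2^{-k}}N^{\sigma_k}.\tag{7}$$

### C. Lower Bound on the Expected Dynamic Regret

**Theorem 2.** *There is $L_0(d)$ such that the following holds for $L\ge L_0(d)$ and $5d\le V\le T$. For every admissible controller, some instance satisfying Assumptions 1–3 has*

$$\mathbb E[\mathrm{reg}(T)]\ge c\,R_\Theta(T,V).$$

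*The instance has a scalar state, a deterministic inflow, and a number of inputs polynomial in $T$. Except for the additive term $V$ for the cube, the bound holds even if the inflow is disclosed in advance.*

The exponent has a simple reading. An inflow of length $V$ can pose about $V\epsilon^{-(1-2^{-d})}$ independent problems, each requiring about $\epsilon^{-1/2}$ linearizations. The product equals $T$ when $\epsilon=(V/T)^{\gamma_d}$.

### D. Matching Upper Bound

**Theorem 3.** *Suppose Assumptions 1–3 hold, $T\ge2$ and $1\le V\le T$. Algorithm 1 is admissible, does not use $V$, and satisfies*

$$\mathbb E[\mathrm{reg}(T)]\le C\,R_\Theta(T,V)\log^3T .$$

*The constant does not depend on $n$ or $p$.*

Theorems 2 and 3 determine the minimax regret, uniformly in the number of inputs, up to the factor $\log^3T$. They make no claim of optimality for a fixed number of inputs.

### E. On-Trajectory Controllers

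Algorithm 1 evaluates the model at points the plant has not visited. The next result uses only the measurements and linearizations of S2FO.

**Theorem 4.** *Suppose Assumptions 1–3 hold, $T\ge2$ and $1\le V\le T$. Algorithm 2 with $\beta=\min\{1,(mV/T)^{1/3}\}$ satisfies*

$$\mathbb E[\mathrm{reg}(T)]\le C\,T^{1/3}(V\log T)^{2/3},$$

*where $C$ depends only on $\rho$ and $L$.*

Since $\gamma_d\downarrow2/3$, Theorem 2 rules out any bound $O(T^{1-\gamma}V^\gamma)$ with one exponent $\gamma>2/3$ for all $d$, even if its constant depends on $d,\rho,L$. For fixed $d$ and $\Theta=\mathbb R^d$, we only show that the best on-trajectory exponent lies in $[2/3,\gamma_d]$.

## IV. Examples

The first cases of (4), up to constant factors, are as follows. The inflow simulated in [1] has $d=2$.

| $d$ | $\Theta=\mathbb R^d$ | $\Theta=[0,1]^d$ |
|---|---|---|
| 1 | $V$ | $V$ |
| 2 | $T^{1/5}V^{4/5}$ | $V+T^{1/5}V^{2/5}$ |
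| 3 | $T^{3/11}V^{8/11}$ | $V+\min\{T^{3/11}V^{6/11},\,T^{1/3}V^{1/3}\}$ |

**Example 1.** Let $\Theta=[0,1]$ and $\mathcal U=[-1,1]^2$. Use (2) to realize

$$\tilde J(u,\theta)=(\theta-\tfrac12)u^{(1)}+\tfrac12(u^{(2)})^2 .$$

For $\theta_t=\frac12+(-1)^t/(2T)$, we have $V_T\le1$ and $\Delta_T=2(T-1)$. The bound (1) is then linear in $T$, while Theorem 3 gives $O(\log^3T)$.

**Example 2.** On the same plant, S2FO is projected gradient descent on $\tilde J(\cdot,\theta_t)$. Start it at $(0,1)$ with any constant step size $\alpha$, and let $5\le V\le T$.

If $\alpha\ge2$, then $|u_t^{(2)}|=1$ for all $t$, and the regret is at least $T/2$.

If $\alpha<2$, put $r=\lceil\sqrt{T/V}\rceil$ and $a=1/(4r)$. Let $\theta_t=\frac12\pm a$, with the sign changing every $r$ steps, so that $V_T\le2aT/r\le V$. In $r$ steps, $u^{(1)}$ moves by at most $1/2$. Steps $t$ and $t+r$ therefore have combined regret at least $2a-a/2\ge a$. There are at least $T/4$ disjoint such pairs.

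In both cases the regret is at least $\sqrt{TV}/32$. Thus no constant step size brings S2FO to the rate $O(V\log^3T)$ that is attainable here.

## V. Conclusion

For smooth contractive plants with convex expected costs and arbitrarily many inputs, the dimension of the measured operating condition determines the best regret attainable with one freely placed linearization per step. The exponent comes from the number of different tangent planes that a convex function can have along a curve.

Two questions remain. One is whether an on-trajectory controller can attain $\gamma_d$ for fixed $d$. The other is how much of the factor $\log^3T$ is necessary.

## Appendix

### A. Proofs in Section III-A

*Proof of Lemma 1.* Since $\|f(x,u,\theta)\|\le\rho\|x\|+L$, both $h$ and every $x_t$ have norm at most $L/(1-\rho)$. The inverse $(I-\nabla_xf)^{-1}$ is bounded by $1/(1-\rho)$ and is Lipschitz by the resolvent identity. Hence $G$ is bounded and Lipschitz. Implicit differentiation gives $\nabla h=(I-\nabla_xf)^{-1}\nabla_{(u,\theta)}f$ at $x=h$, and item 1 follows from the chain rule.

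For item 2, linearize successively at $x^{(0)}=0,\ldots,x^{(m-1)}$, where $x^{(i+1)}=f(x^{(i)},u,\theta)$. The last point is within $\rho^{m-1}L/(1-\rho)$ of $h(u,\theta)$. Evaluate $J$ and $G$ there.

The first claims of item 3 follow by averaging the Lipschitz bounds over $P_t$. If $\theta_t'$ is an independent copy of $\theta_t$, the triangle inequality through $\theta_{t+1}$ gives

$$\mathbb E\xi_t=\mathbb E\|\theta_t-\theta_t'\|\le2\,\mathbb E\|\theta_{t+1}-\theta_t\| .\qquad\blacksquare$$

*Proof of Lemma 2.* We have

$$w^+-\bar u=\beta(z^+-z)=(1-\beta)(w-\bar u)+\beta(u-\bar u)+\beta(z^+-u).$$

Smoothness and convexity at $\bar u$ therefore give

$$F(w^+)\le(1-\beta)F(w)+\beta F(u)+\beta\langle\nabla F(\bar u),z^+-u\rangle+\tfrac{K\beta^2}{2}\|z^+-z\|^2 .$$

The optimality condition of the projection gives

$$\langle g,z^+-u\rangle\le\tfrac{\beta K}{2}\big(\|z-u\|^2-\|z^+-u\|^2-\|z^+-z\|^2\big).$$

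Together these yield (5). For the second claim, let $u$ be a minimizer, subtract $F(u)$, divide by $\beta_i^2$ and sum over $i$. The claim follows from $\beta_0=1$, $(1-\beta_i)/\beta_i^2\le\beta_{i-1}^{-2}$ and $\beta_{N-1}^2\sum_{i<N}\beta_i^{-1}\le2$. $\blacksquare$

### B. Proofs in Section III-B

*Proof of Theorem 1(i).*

**Step 1: a local metric.** Define the convex function

$$\psi(z)=\max_j\{\langle\vartheta_j,z\rangle-A_j(\vartheta_j)\}.$$

Let $\mu_\theta$ be the probability density on the closed unit ball proportional to $e^{\langle\theta,z\rangle-\psi(z)}$, and let $\Lambda(\theta)$ be the logarithm of its normalizing constant. Then $\nabla\Lambda(\theta)$ is the mean of $\mu_\theta$ and $\Sigma(\theta)=\nabla^2\Lambda(\theta)$ is its covariance. In particular, $\|\nabla\Lambda\|\le1$ and $0\prec\Sigma\preceq I$. Write $\|w\|_\theta^2=w^\top\Sigma(\theta)w$.

A centered real log-concave variable $Z$ satisfies $\mathbb EZ^3\le2(\mathbb EZ^2)^{3/2}$ [12, Lemma 2]. Applied to the marginals of $\mu_\theta$, this gives $|\nabla^3\Lambda(\theta)[w,w,w]|\le2\|w\|_\theta^3$, so $\Lambda$ is self-concordant. The Hessian comparison for such functions [13, Theorem 4.1.6] gives

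$$\|w\|_\theta\le\tfrac12\quad\Longrightarrow\quad\tfrac14\Sigma(\theta)\preceq\Sigma(\theta+w)\preceq4\Sigma(\theta).\tag{8}$$

**Step 2: disjoint ellipsoids.** For every $z$, we have $\langle\vartheta_i,z\rangle-\psi(z)\le A_i(\vartheta_i)$. At $z=z_i$, the left side equals

$$A_i(\vartheta_i)-\max_j\{A_i(\vartheta_j)-A_j(\vartheta_j)\}\ge A_i(\vartheta_i)-1 .$$

Thus $\mu=\mu_{\vartheta_i}$ satisfies $\mu(z_i)\ge e^{-1}\sup\mu$. By log-concavity, $\mu((z+z_i)/2)\ge e^{-1/2}\mu(z)$. If $Z\sim\mu$, the density of $(Z+z_i)/2$ is therefore at most $2^{d+1}\mu$. With $\bar z_i=\nabla\Lambda(\vartheta_i)$, Jensen's inequality gives

$$\tfrac14\langle w,z_i-\bar z_i\rangle^2\le\mathbb E\big\langle w,\tfrac{Z+z_i}{2}-\bar z_i\big\rangle^2\le2^{d+1}\|w\|_{\vartheta_i}^2 .$$

Hence $|\langle w,z_i-\bar z_i\rangle|\le b\|w\|_{\vartheta_i}$ for all $w$, where $b=2^{(d+3)/2}$.

Let $w=\vartheta_j-\vartheta_i$ with $j\ne i$, and put $\kappa=\|w\|_{\vartheta_i}$. If $\kappa\le\frac12$, then (6) and (8) imply

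$$1\le\langle w,z_j-\bar z_j\rangle+\langle w,\bar z_j-\bar z_i\rangle+\langle w,\bar z_i-z_i\rangle\le2b\kappa+4\kappa^2+b\kappa .$$

So $\kappa\ge c_0:=1/(3b+2)$ in all cases. It follows that the ellipsoids

$$E_i=\{\theta:\|\theta-\vartheta_i\|_{\vartheta_i}\le c_0/6\}$$

are disjoint. Indeed, a common point of $E_i$ and $E_j$ would give $\Sigma(\vartheta_i)\preceq16\Sigma(\vartheta_j)$ by (8), and then $\kappa\le5c_0/6$.

**Step 3: a volume inequality at every scale.** Let $1\le a_{i1}\le\cdots\le a_{id}$ be the inverse square roots of the eigenvalues of $\Sigma(\vartheta_i)$. For $r\ge1$, the map $\Psi_r(\theta)=\theta+r\nabla\Lambda(\theta)$ is strongly monotone, hence injective. The images of the sets $E_i\cap B(\vartheta_i,r)$ are thus disjoint, and the $i$th image lies in $B(\vartheta_i,2r)$.

The set $E_i\cap B(\vartheta_i,r)$ contains an ellipsoid with semi-axes $(c_0/6)\min\{a_{il},r\}$. On it, the Jacobian determinant of $\Psi_r$ is at least $4^{-d}\prod_l(1+r/a_{il}^2)$. The image therefore has volume at least $c\,r^d\prod_l\omega_r(a_{il})$, where

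$$\omega_r(a)=\min\{a,r\}\big(r^{-1}+a^{-2}\big).$$

The curve is covered by at most $1+X/r$ balls of radius $r$, and all images lie in a ball of radius $Y+2r$. Comparing volumes gives

$$\sum_{i=1}^M\prod_{l=1}^d\omega_r(a_{il})\le C\min\{1+X/r,\ (1+Y/r)^d\}.\tag{9}$$

The constants in this proof depend only on $d$. For $a,r\ge1$, we have $\omega_r(a)\ge\max\{a^{-1},r^{-1/2}\}$, and $\omega_r(a)\ge1$ if $a\ge r$.

**Step 4: choice of scales.** Fix $0\le k<d$ and put $\nu=(XY^{-(d-k)/2})^{2^{-k}}$. We must show that $M\le CX/\nu$. By (6), the points are at least $\frac12$ apart, so $M\le1+2X$. This settles the case $\nu<1$.

Suppose $\nu\ge1$. For $1\le j\le k$, let $r_j=\nu^{2^{j-1}}\in[1,X]$. Say that $i$ has type $j$ if $j\le k$ is the first index with $a_{ij}\ge r_j$. For such $i$,

$$\prod_l\omega_{r_j}(a_{il})\ge\prod_{l<j}r_l^{-1}=\nu/r_j .$$

By (9) with $r=r_j$, at most $CX/\nu$ indices have type $j$. An index with no type has $a_{il}<r_l$ for all $l\le k$, and so

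$$\prod_l\omega_Y(a_{il})\ge\nu^{1-2^k}Y^{-(d-k)/2}=\nu/X .$$

By (9) with $r=Y$, there are at most $CX/\nu$ of these as well. $\blacksquare$

*Proof of Theorem 1(ii).* Set $Q_{d+1}=1$. For $l=d,\ldots,1$, define

$$n_l=\big\lfloor\min\{N,\sqrt{X/Q_{l+1}}\}\big\rfloor,\qquad Q_l=n_lQ_{l+1}.$$

By induction, $Q_l\le X$ and $n_l\ge1$. Index the points by integer vectors $i$ with $0\le i_l<n_l$, and put

$$\vartheta_i=(n_1i_1,\ldots,n_di_d),\qquad A_i(\theta)=\sum_l\Big(\frac{2i_l\theta^{(l)}}{n_l}-i_l^2\Big).$$

Then $A_j(\vartheta_i)=\|i\|^2-\|i-j\|^2$, which gives the required inequalities.

Traverse the grid back and forth, with coordinate $1$ changing fastest. Coordinate $l$ changes fewer than $Q_l$ times, each time by $n_l$. The length is therefore at most $\sum_ln_l^2Q_{l+1}\le dX$.

To count the points, let $\varphi(q)=\min\{Nq,\sqrt{Xq}\}$. This function is increasing, and $\varphi(sq)\ge s\varphi(q)$ for $s\le1$. Since $Q_l\ge\varphi(Q_{l+1})/2$, we get $M=Q_1\ge2^{-d}\varphi^{\circ d}(1)$.

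The iterates of $1$ are nondecreasing. The first branch of $\varphi$ applies when $q\le X/N^2$, which includes $q=1$. So for some $k<d$, the first branch is used $d-k$ times and then the second is used $k$ times. Hence

$$\varphi^{\circ d}(1)=X^{1-2^{-k}}N^{(d-k)2^{-k}}\ge\mathcal M(X,N^2).\qquad\blacksquare$$

### C. Proofs in Section III-C

*Proof of Theorem 2.*

**Step 1: the inflow.** Fix an integer $N\ge8$ and put $\epsilon=N^{-2}$. Shrink the points of Theorem 1(ii) by the factor $\epsilon$, and call the resulting points $\vartheta_i\in[0,1]^d$ *sites*. Define

$$q_i(\theta)=-1-\epsilon A_i(\theta/\epsilon).$$

These affine functions have coefficients bounded in terms of $d$. They satisfy $q_i(\vartheta_i)\le-1$ and

$$q_{i'}(\vartheta_i)\ge q_i(\vartheta_i)+\epsilon\qquad(i'\ne i).\tag{10}$$

For the cube, take $X=VN^2/d$ and $\Phi(\theta)=(1,\theta)$. By (7), the number of sites is $M\ge c\min_kV^{1-2^{-k}}N^{\sigma_k}$.

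For $\mathbb R^d$, take $X=N^2$ and use $\lfloor V/(5d)\rfloor$ copies, the $l$th translated by $3le_1$. Then $M\ge cVN^{\sigma_{d-1}}$. Let $\chi$ be a smooth cutoff equal to $1$ on $[0,1]^d$ and supported in $(-1,2)^d$. Multiply the functions of copy $l$ by $\chi(\theta-3le_1)$. They now vanish at the sites of the other copies, so (10) persists. Let $\Phi$ concatenate the vectors $\chi(\theta-3le_1)(1,\theta-3le_1)$, whose supports are disjoint.

In both cases, $q_i=\langle a_i,\Phi\rangle$, where $\|a_i\|$ and the derivatives of $\Phi$ of orders $0,1,2$ are bounded in terms of $d$. A path of length at most $V$ visits all sites; for $\mathbb R^d$, each copy costs at most $d$ and each transition at most $3+\sqrt d\le4d$.

Choose the least $N\ge8$ for which the above lower bound on $M$ is at least $8T/N$. Then

$$MN\ge8T,\tag{11}$$

and $T\epsilon$ is at least a constant times (4), with the additive $V$ omitted for the cube. Let the inflow follow the path, spending at most $\lceil T/M\rceil$ steps at each site. Skipping sites only shortens the path, so $V_T\le V$.

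**Step 2: the plant.** Put $\tau=N^{-1/2}$, $\eta=\tau/(24N)$ and $n_0=96NT$. Let $\mathcal U$ consist of the vectors $u=(a,\lambda,b)$ such that

$$\lambda_i\ge0,\quad\sum_i\lambda_i=1,\quad a=\sum_i\lambda_ia_i,\quad b_{ij\omega}\ge0,\quad\sum_{\omega=1}^{n_0}b_{ij\omega}\le\tau\lambda_i,$$

for $i\le M$ and $j\le N$. This polytope has dimension polynomial in $T$. Its radius is bounded in terms of $d$, since $\|b\|^2\le N\tau^2\sum_i\lambda_i^2\le1$.

Draw hidden indices $\omega_{ij}$ independently and uniformly from $\{1,\ldots,n_0\}$. Define

$$s_{ij}(u)=\tau(\lambda_i-\tfrac12)-2j\eta-b_{ij\omega_{ij}},$$

$$H(s)=\max\Big\{\langle\pi,s\rangle-\tfrac12\|\pi\|^2:\ \pi\ge0,\ \sum_{i,j}\pi_{ij}\le\eta\Big\},$$

$$\tilde J(u,\theta)=\langle a,\Phi(\theta)\rangle+H(s(u)).$$

The function $H$ is convex and nonnegative. Its gradient is the maximizer $\pi$, which is the projection of $s$ onto the feasible set. It is thus $1$-Lipschitz and has norm at most $\eta$. The linear part of $u\mapsto s(u)$ has norm at most $\tau\sqrt N+1=2$. Hence $\tilde J$ is convex in $u$, and (2) with $x_1=0$ satisfies Assumptions 1–3 for $L\ge L_0(d)$.

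At site $i$, the minimum cost is $q_i(\vartheta_i)$. It is attained at $\lambda=e_i$ with $b_{ij\omega_{ij}}=\tau$ for all $j$, where $s\le0$ and $H=0$. By (10), the regret of an input $u$ at this site is at least

$$\epsilon(1-\lambda_i)+H(s(u)).\tag{12}$$

**Step 3: each query reveals at most one index.** The optimality conditions give $\pi_{ij}=(s_{ij}-\mu)_+$ for some $\mu\ge0$. Since every $\pi_{ij}\le\eta$, we also have $\mu\ge\max s-\eta$. Therefore

$$s_{ij}\le\max\{0,\max s-\eta\}\quad\Longrightarrow\quad\pi_{ij}=0 .\tag{13}$$

Each measurement and each linearization can be computed from known data and one query for the value and gradient of $H\circ s$ at a point of $\mathcal U$. There are $2T$ such queries, and they include all the inputs $u_t$.

Consider a simulation of these queries. If a query has $\lambda_i>\frac12$, which holds for at most one $i$, disclose the first undisclosed index among $\omega_{i1},\ldots,\omega_{iN}$, if any remains. Then answer using the maximum defining $H$ with $\pi$ restricted to the disclosed pairs. On transcripts that cannot occur with a real plant, let the controller act arbitrarily.

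In the simulation, each query is a function of the controller's randomness and the indices already disclosed. The newly disclosed index is therefore conditionally uniform. Call the query *exceptional* if this index satisfies $b_{ij\omega_{ij}}>\eta$. At most $\tau/\eta=24N$ values have this property. The probability that any query is exceptional is thus at most $2T\cdot24N/n_0=\frac12$.

A query that is not exceptional is answered correctly. Pairs with $\lambda_i\le\frac12$ have $s_{ij}\le0$. If $\lambda_i>\frac12$ and $(i,j)$ has just been disclosed, then for $j'>j$,

$$s_{ij'}\le\tau(\lambda_i-\tfrac12)-(2j+2)\eta\le s_{ij}-\eta .$$

By (13), the true maximizer vanishes on all undisclosed pairs, so the restricted value and gradient are the true ones. With probability at least $\frac12$, no query is exceptional and the simulated and real runs coincide.

**Step 4: the regret.** Work on this event. At most $2T/N$ sites ever have all their indices disclosed. By (11), the time spent at those sites is at most $(2T/N)(T/M+1)\le T/2$.

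Consider any other step, spent at site $i$. If the input has $\lambda_i\le\frac34$, then (12) is at least $\epsilon/4$. Otherwise, the input discloses some pair $(i,j)$, and

$$s_{ij}\ge\tau/4-(2N+1)\eta\ge\tau/8 .$$

Placing mass $\eta$ on this pair gives

$$H\ge\eta\tau/8-\eta^2/2\ge\eta\tau/16=\epsilon/384 .$$

The expected regret, averaged over the hidden indices, is therefore at least $T\epsilon/1536$. Some fixed choice of indices attains this value. The argument allows the controller to know the inflow.

**Step 5: the term $V$ for the cube.** Take $\mathcal U=[-1,1]$ and $\tilde J=(\theta^{(1)}-\frac12)u$. Choose $\theta_t\in\{0,e_1\}$ by fair coins for $t\le\lfloor V\rfloor$, and keep it constant afterwards. Every outcome is a deterministic inflow with $V_T\le V$. The average regret is at least $\lfloor V\rfloor/2$. Taking the worse of the two instances completes the proof. $\blacksquare$

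### D. Proofs in Section III-D

*Proof of Theorem 3.* Level $j$ receives $m(N_j+1)$ linearizations per window. By Lemma 1, this suffices for its job, so the controller is admissible.

**Step 1: reduction to the library gap.** Let $v(\theta)=\min_u\tilde J(u,\theta)$ and $\epsilon_j=N_j^{-2}\ge1/T$. By smoothness and the inequality $r/T\le r^2/2+1/(2T^2)$, every stored entry satisfies

$$q(\theta)\ge\tilde J(\hat u,\theta)\ge v(\theta)\qquad\text{for all }\theta\in\Theta.\tag{14}$$

A level-$j$ job with sampled time $s$ uses gradients within $1/T+K\xi_s$ of those of the convex function $F_s$. Lemmas 1 and 2 give a constant $C_1\ge KD$ such that

$$q(\theta_s)\le v(\theta_s)+C_1(\epsilon_j+\xi_s).\tag{15}$$

Let $U_t$ be the minimum of the functions $q$ stored by the end of step $t$, with $U_t=\infty$ for an empty library. By (14),

$$\Gamma_t:=\tilde J(u_{t+1},\theta_t)-v(\theta_t)\le\min\{U_t(\theta_t)-v(\theta_t),\,C_1\}.$$

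The input $u_t$ is independent of $\theta_t$, and $\min F_t\ge\mathbb Ev(\theta_t)$. Since $\tilde J(u,\cdot)$ and $v$ are $K$-Lipschitz,

$$\mathbb E[\mathrm{reg}(T)]\le C_1+2KV+\sum_{t<T}\mathbb E\Gamma_t .$$

Put $\delta_j=2C_1\epsilon_j$. Call a time $t<T$ *bad at level $j$* if $\xi_t\le\epsilon_j$ and $U_t(\theta_t)>v(\theta_t)+3\delta_j$. Let $B_j$ be the number of such times.

Fix $j^*\le\bar\jmath$. If $\Gamma_t>3\delta_{j^*}$, then $3\delta_j<\Gamma_t\le12\delta_j$ for some $j\le j^*$. Either $t$ is bad at this level, or $\Gamma_t\le24C_1\xi_t$. Lemma 1 now gives

$$\mathbb E[\mathrm{reg}(T)]\le C\Big(V+T\epsilon_{j^*}+\sum_{j\le j^*}\epsilon_j\,\mathbb EB_j\Big).\tag{16}$$

**Step 2: sampling finds the bad times.** Call a completed level-$j$ job *productive* if its sampled time is bad at level $j$. Let $M_j$ count these jobs.

Condition on the inflow and on all draws made before a job starts. The bad times in the preceding window are then determined, and the probability of sampling one is their number divided by $W_j$. All but at most $2W_j$ times lie in windows followed by a completed job. Hence

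$$\mathbb EB_j\le W_j(2+\mathbb EM_j).\tag{17}$$

**Step 3: there are few productive jobs.** Consider the productive level-$j$ jobs run in windows of one parity. List their sampled points $\vartheta_i$ and functions $q_i$ in time order. By (14) and (15),

$$q_i(\vartheta_i)\le v(\vartheta_i)+\delta_j\le q_{i'}(\vartheta_i)+\delta_j\qquad\text{for all }i,i'.$$

If $i<i'$, then $q_i$ was stored before the time sampled by job $i'$. That time is bad, so

$$q_i(\vartheta_{i'})>v(\vartheta_{i'})+3\delta_j\ge q_{i'}(\vartheta_{i'})+2\delta_j .$$

Restrict attention to points in a set of diameter at most $\sqrt d$, and translate one of them to the origin. The functions

$$A_i(\theta)=\big(K\|\theta\|^2-q_i(\theta)\big)/\delta_j$$

are affine, with slopes $z_i$ of norm at most $CN_j^2$. The two preceding inequalities give $A_i(\vartheta_i)\ge A_{i'}(\vartheta_i)-1$ and, for $i<i'$,

$$\langle\vartheta_i-\vartheta_{i'},z_i-z_{i'}\rangle=(A_i-A_{i'})(\vartheta_i)+(A_{i'}-A_i)(\vartheta_{i'})\ge-1+2=1 .$$

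After a dilation by $CN_j^2$, the family is separated.

Let $\ell$ be the length of the realized polygonal inflow path, so that $\mathbb E\ell\le V$. For the cube, Theorem 1(i) gives $M_j\le C(1+\ell)^{1-2^{-k}}N_j^{\sigma_k}$ for every $k<d$. For $\mathbb R^d$, cut the path into at most $1+\ell$ arcs of length at most $1$, and apply the theorem to each. This gives $M_j\le C(1+\ell)N_j^{\sigma_{d-1}}$.

By Jensen's inequality, $\mathbb EM_j\le C\bar VN_j^{\sigma}$, where

$$(\bar V,\sigma)=\begin{cases}(V,\sigma_{d-1}),&\Theta=\mathbb R^d,\\ (V^{1-2^{-k}},\sigma_k)\ \text{ for any }k<d,&\Theta=[0,1]^d.\end{cases}$$

**Step 4: choice of the cutoff.** We have $W_j\le CN_j\log^2T$ and $\sigma\ge1$. With $N=N_{j^*}$, inequalities (16) and (17) give

$$\mathbb E[\mathrm{reg}(T)]\le C\big(V+TN^{-2}+\bar VN^{\sigma-1}\log^3T\big).$$

Take $N$ to be the largest power of two not exceeding $(T/\bar V)^{1/(1+\sigma)}$. Then $1\le N\le\sqrt T$, so this level exists. The result follows, after minimizing over $k$ for the cube and using $V\le T(V/T)^{\gamma_d}$ for $\mathbb R^d$. $\blacksquare$

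### E. Proofs in Section III-E

*Proof of Theorem 4.* All constants here depend only on $\rho$ and $L$. If $mV\ge T$, the trivial bound $KDT$ suffices, so assume $mV<T$.

Let $S=\lfloor T/m\rfloor$. Denote the variables of the $s$th holding period by $w_s,z_s,\bar u_s,g_s$, and put $\hat F_s=F_{sm}-\min F_{sm}$. Let $\delta_s$ be the expected inflow length between times $sm$ and $(s+1)m$, with the conventions $\delta_S=0$ and $\hat F_{S+1}=\hat F_S$. Then

$$|\hat F_{s+1}-\hat F_s|\le2K\delta_s,\qquad\|\nabla\hat F_{s+1}-\nabla\hat F_s\|\le K\delta_s,\qquad\sum_s\delta_s\le V .$$

Within a period, the mismatch $e_t=\|x_t-h(\bar u_s,\theta_t)\|$ is initially at most $2L/(1-\rho)$. By contraction, it satisfies $e_{t+1}\le\rho e_t+K\|\theta_{t+1}-\theta_t\|$. The gradient error obeys

$$\zeta_s:=\|g_s-\nabla\hat F_s(\bar u_s)\|\le\min\{Ke_{sm}+K\xi_{sm},\,2K\}.$$

Lemma 1 and the choice of $m$ give $\sum_s\mathbb E\zeta_s\le CV$.

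Divide the periods into groups of length $\lceil1/\beta\rceil$. In each group, use as comparator $u_s^\circ$ a fixed minimizer of the group's first cost. Then $\sum_s\hat F_s(u_s^\circ)\le CV/\beta$. By (5),

$$\begin{aligned}\beta\hat F_s(w_s)\le{}&\hat F_s(w_s)-\hat F_{s+1}(w_{s+1})+2K\delta_s+\beta\hat F_s(u_s^\circ)+\beta D\zeta_s\\&+\tfrac{K\beta^2}{2}\big(\|z_s-u_s^\circ\|^2-\|z_{s+1}-u_s^\circ\|^2\big).\end{aligned}$$

The last term telescopes within each of the at most $1+S\beta$ groups. Therefore

$$\sum_s\mathbb E\hat F_s(w_s)\le C\big(V/\beta+S\beta^2\big).$$

The same bound holds with $\hat F_s(w_{s+1})$ in place of $\hat F_s(w_s)$, because the two sums differ by at most $CV$.

It remains to pass to the applied inputs. Convexity gives

$$\hat F_s(\bar u_s)\le\hat F_s(w_{s+1})+\beta\langle\nabla\hat F_s(\bar u_s),z_s-z_{s+1}\rangle .$$

Since $\|\bar u_{s+1}-\bar u_s\|\le2\beta D$, consecutive gradients in this expression differ by at most $K\delta_s+2K\beta D$. Summation by parts bounds the total of the last terms by $C\beta(V+S\beta)$.

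Each period has $m$ steps. The drift within periods and the final incomplete period add at most $CmV$ to the regret. Hence

$$\mathbb E[\mathrm{reg}(T)]\le C\big(mV/\beta+T\beta^2\big),$$

and the choice $\beta=(mV/T)^{1/3}$ proves the theorem. $\blacksquare$
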